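\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\wt}[1]{\widetilde{#1}}

\title{Leader Stochastic Gradient Descent as a Convex Combination:\\
A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Leader Stochastic Gradient Descent (LSGD) on smooth, strongly
convex objectives and give a short proof of its main convergence theorem, due
to Teng et al.~\cite{LSGD}. The proof rests on one identity: the expected LSGD
iterate is a convex combination of the leader and an ordinary gradient step.
Compared with the original argument, (i) the distance to the leader never
appears, so there are no cross terms to control; (ii) the same descent
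inequality, with the same constants, holds for a pull that is stronger by a
factor of the condition number; and (iii) the rates are derived directly,
without quoting a convergence theorem for SGD. The $O(1/k)$ rate for learning
rates of order $1/k$ needs a lower bound on their leading constant, which the
original statement omits. We give the exact threshold.
\end{abstract}

\section{Introduction}\label{sec:intro}

In data-parallel training, workers can save communication by keeping separate
copies of the model that are only loosely tied together. Elastic Averaging SGD
(EASGD)~\cite{EASGD} ties them to a moving average. LSGD~\cite{LSGD} ties them
to the worker with the lowest loss, called the leader. The central guarantee
for LSGD~\cite[Theorem~1]{LSGD} says that, on strongly convex problems, a step
makes the usual expected progress of SGD and also gains a term proportional to
the leader's advantage in objective value.

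The proof in~\cite{LSGD} expands the smoothness bound around the current point
$x$. This creates terms in $\|x-z\|^2$ and $\nabla f(x)^T(x-z)$, where $z$ is
the leader. Strong convexity is inserted, two negative terms are each cut in
half, and the pieces are sorted into three groups. Each group is estimated
separately, the last by the AM--GM and Cauchy--Schwarz inequalities, and each
yields its own step-size condition. The rates are then quoted from Bottou,
Curtis and Nocedal~\cite{BCN}. The theorem is reused in the analysis of
GRAWA~\cite{GRAWA}, which refers back to this proof, and the
survey~\cite{Survey} omits the proof for LSGD. We know of no other proof.

This paper removes the need for those estimates. We first pass from the random
iterate to its mean, and then use convexity to split off the leader. What
remains is one step of plain gradient descent.

The ingredients are standard. Writing a pull as a convex combination is common
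in this literature (see, e.g.,~\cite{GRAWA}), and separating mean from
variance is routine for SGD~\cite{BCN}. The rescaled step size that we use is
already visible in the step-size restriction for strongly convex
EASGD~\cite{EASGD}, where distances rather than function values are bounded.
The recursion for decreasing learning rates goes back to Chung~\cite{Chung},
and its sensitivity to the leading constant is well known for
SGD~\cite{NJLS}. Our contribution is the resulting proof for LSGD and the
sharper conditions that come with it.

Section~\ref{sec:alg} describes the update and the identity,
Section~\ref{sec:theory} states the results, and Section~\ref{sec:con}
concludes. Complete proofs are in the Supplement. The proof of the main
theorem is Section~\ref{sup:main}, and it uses only two textbook inequalities,
both derived in Section~\ref{sup:prelim}.

\section{The Leader (Stochastic) Gradient Descent Update}\label{sec:alg}

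Let $f:\RR^d\to\RR$ be the objective. A worker at $x$, with guiding point $z$,
learning rate $\eta>0$ and pulling coefficient $\lambda\ge0$, moves to
\begin{equation}\label{eq:step}
x_+=x-\eta\big(\wt g(x)+\lambda(x-z)\big),
\end{equation}
where $\wt g(x)$ is a stochastic gradient. As in~\cite{LSGD}, $z$ is arbitrary,
so it may be an exact, stale or wrongly selected leader.

\subsection{Motivating example}

Suppose the gradient is exact, and put $a=\eta\lambda<1$. Then
\begin{equation}\label{eq:identity}
x-\eta\nabla f(x)-a(x-z)=(1-a)\,y+a\,z,
\qquad\text{where}\quad y=x-\frac{\eta}{1-a}\nabla f(x).
\end{equation}
For convex $f$ this gives $f(x_+)\le(1-a)f(y)+af(z)$. The point $y$ is a
gradient step from $x$ and does not depend on $z$. Its step size is enlarged by
$1/(1-a)$, which exactly offsets the weight $1-a$ in the first-order decrease.

\subsection{Stochastic updates}

The same splitting could be applied to each realization of $\wt g(x)$, but it
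would enlarge the noise term by the factor $1/(1-a)$ and so prove a weaker
theorem. We therefore account for the noise first, and apply
\eqref{eq:identity} to the mean $\EX x_+$. In this order no constant is lost.

\section{Theoretical Analysis}\label{sec:theory}

\textbf{Assumption 1.} The gradient of $f$ is $M$-Lipschitz, and
$f(v)\ge f(u)+\nabla f(u)^T(v-u)+\frac m2\|v-u\|^2$ for all $u,v$, where
$0<m\le M$. The minimizer is denoted by $x^\ast$, and $\kappa=M/m$.

\medskip\noindent
\textbf{Assumption 2.} There are $\sigma,\nu\ge0$ such that
$\EX\wt g(x)=\nabla f(x)$ and
$\EX\|\wt g(x)-\nabla f(x)\|^2\le\sigma^2+\nu\|\nabla f(x)\|^2$.

\medskip\noindent
For a run $x_1,x_2,\ldots$ of \eqref{eq:step} from a fixed $x_1$, with guiding
points $z_k$ and parameters $\eta_k,\lambda_k$, Assumption~2 is understood
conditionally on the history up to and including the choice of $z_k$. We write
$e_k=\EX f(x_k)-f(x^\ast)$.

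\subsection{Convergence Rates}\label{sub:rates}

\begin{thm}\label{thm:main}
Let Assumptions 1 and 2 hold, and let the parameters of every step satisfy
\begin{equation}\label{eq:cond}
\eta\le\frac1{2M(\nu+1)},\qquad \eta\lambda\le\frac12 .
\end{equation}
\begin{enumerate}
\item[(a)] For all points $x$ and $z$,
\begin{equation}\label{eq:descent}
\EX f(x_+)-f(x^\ast)\le(1-m\eta)\big(f(x)-f(x^\ast)\big)
-\eta\lambda\big(f(x)-f(z)\big)+\frac{\eta^2M}{2}\sigma^2 .
\end{equation}
\item[(b)] If $f(z_k)\le f(x_k)$ for all $k$ and $\eta$ is constant, then
$\limsup_{k\to\infty}e_k\le\frac12\eta\kappa\sigma^2$.
\item[(c)] If $f(z_k)\le f(x_k)$ for all $k$ and $\eta_k=\Theta(1/k)$, put
$c=\liminf_k k\eta_k$. Then $e_k=O(k^{-b})$ for every $b\in(0,1]$ with
$b<2mc$. In particular, $e_k=O(1/k)$ when $c>1/(2m)$.
\end{enumerate}
\end{thm}

Theorem~1 of~\cite{LSGD} assumes
\begin{equation}\label{eq:old}
\eta\le(2M(\nu+1))^{-1},\qquad \eta\lambda\le(2\kappa)^{-1},\qquad
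\eta\sqrt\lambda\le(\kappa\sqrt{2m})^{-1}.
\end{equation}
Since $\kappa\ge1$, these conditions imply \eqref{eq:cond}. The conclusions
(a) and (b) are exactly those of~\cite{LSGD}.

\begin{remark}
In~\cite{LSGD} the $O(1/k)$ rate is stated for $\eta_k=\Theta(1/k)$, with no
condition on the constant. Read literally this is false, by
Proposition~\ref{prop:sharp}(ii) below. The proof there invokes
\cite[Theorem~4.7]{BCN}, which concerns $\eta_k=c/(k+\gamma)$ with $c>1/m$.
Part~(c) includes all of these schedules and extends the range to every $c$
for which the claim holds in general.
\end{remark}

\subsection{Sharpness of the Conditions}\label{sub:sharp}

The proof of \eqref{eq:descent} uses \eqref{eq:cond} only to ensure that
$\eta\lambda<1$ and $\theta\le1$, where
\begin{equation}\label{eq:theta}
\theta=\eta M\Big(\nu+\frac1{1-\eta\lambda}\Big).
\end{equation}
Neither this requirement on $\theta$ nor the threshold in (c) can be relaxed in
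general.

\begin{prop}\label{prop:sharp}
Let $f(x)=\frac m2x^2$ on $\RR$, with $M=m$, and let
$\wt g(x)=mx\pm\sqrt{\sigma^2+\nu m^2x^2}$ with independent fair signs.
\begin{enumerate}
\item[(i)] If $\eta\lambda<1$ and $\theta>1$, then for every $x\neq0$ there is
a $z$ for which \eqref{eq:descent} fails.
\item[(ii)] Let $\nu=0$, $\sigma>0$, $\lambda=m$, $z_k=x_k$ and $\eta_k=c/k$
with $0<c\le1/(2m)$. Then \eqref{eq:old} holds at every step, but
$e_k=\Omega(\log k/k)$.
\end{enumerate}
\end{prop}

\subsection{Stochastic Leader Selection}\label{sub:leader}

The companion result for noisy leaders~\cite[Theorem~3]{LSGD} also has a short
proof. Suppose that at each step the objective values of the $p$ workers are
estimated, and the worker with the smallest estimate becomes the leader. Given
the past, each estimate is assumed unbiased with variance at most $\sigma_f^2$.

\begin{thm}\label{thm:leader}
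Let Assumptions 1 and 2 and condition \eqref{eq:cond} hold, with the leader
selected in this way. If $\eta,\lambda$ are constant, then every worker
satisfies
\[
\limsup_{k\to\infty}e_k\le\frac12\eta\kappa\sigma^2
+\frac{\lambda\sqrt p\,\sigma_f}{m}.
\]
If $\eta_k=\Theta(1/k)$ and $\lambda_k=O(1/k)$, then the rates of
Theorem~\ref{thm:main}(c) hold.
\end{thm}

The term in $\sigma_f$ is a quarter of the one in~\cite{LSGD}.

\section{Conclusion}\label{sec:con}

In expectation, an LSGD step averages the leader with a gradient step. This
observation reduces the main theorem on LSGD to convexity and the descent bound
for gradient descent. Each inequality in the one-step argument can be an
equality on the same quadratic example, which is why the argument also gives
the exact step-size condition there.

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs of Theoretical Results}

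\subsection{Technical Preliminaries}\label{sup:prelim}

Assumption~1 makes $f$ convex and gives the smoothness bound and the
Polyak--\L{}ojasiewicz inequality:
\begin{align}
f(v)&\le f(u)+\nabla f(u)^T(v-u)+\tfrac M2\|v-u\|^2,\label{eq:smooth}\\
\|\nabla f(u)\|^2&\ge 2m\big(f(u)-f(x^\ast)\big).\label{eq:pl}
\end{align}
For \eqref{eq:smooth}, integrate the Lipschitz gradient along the segment from
$u$ to $v$. For \eqref{eq:pl}, minimize both sides of the strong convexity
inequality over $v$.

\subsection{Proofs from Section~\ref{sub:rates}}\label{sup:main}

\begin{lma}[One-step bound]\label{lma:step}
Let Assumptions 1 and 2 hold. Suppose $\eta\lambda<1$ and $\theta\le2$, with
$\theta$ as in \eqref{eq:theta}. Then for all $x$ and $z$,
\begin{equation}\label{eq:strong}
\EX f(x_+)-f(x^\ast)\le\big(1-(2-\theta)m\eta\big)\big(f(x)-f(x^\ast)\big)
-\eta\lambda\big(f(x)-f(z)\big)+\frac{\eta^2M}{2}\sigma^2 .
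\end{equation}
\end{lma}

\begin{proof}
Put $a=\eta\lambda$, $G=\nabla f(x)$ and $y=x-\frac{\eta}{1-a}G$, so that
$\EX x_+=(1-a)y+az$. Then
\begin{align*}
\EX f(x_+)
&\le f(\EX x_+)+\tfrac{\eta^2M}{2}\big(\sigma^2+\nu\|G\|^2\big)\\
&\le (1-a)f(y)+af(z)+\tfrac{\eta^2M}{2}\big(\sigma^2+\nu\|G\|^2\big)\\
&\le (1-a)f(x)+af(z)-\tfrac{\eta}{2}(2-\theta)\|G\|^2+\tfrac{\eta^2M}{2}\sigma^2 .
\end{align*}
The first line is \eqref{eq:smooth} from $\EX x_+$ to $x_+$, where the
increment $-\eta(\wt g(x)-G)$ has mean zero. The second is convexity. The third
is \eqref{eq:smooth} from $x$ to $y$, which reads
$(1-a)f(y)\le(1-a)f(x)-\eta\|G\|^2+\frac{\eta^2M}{2(1-a)}\|G\|^2$.
Now apply \eqref{eq:pl} to $\|G\|^2$ and subtract $f(x^\ast)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By \eqref{eq:cond}, $\theta\le\eta M(\nu+2)\le1$. So \eqref{eq:strong}
implies \eqref{eq:descent}.

\smallskip
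(b) The leader term in \eqref{eq:descent} is nonpositive. Dropping it and
taking expectations gives
\[
e_{k+1}-\tfrac12\eta\kappa\sigma^2\le
(1-m\eta)\big(e_k-\tfrac12\eta\kappa\sigma^2\big).
\]
Since $0<m\eta\le\frac12$, iterating proves the claim.

\smallskip
(c) In the same way, \eqref{eq:strong} gives
$e_{k+1}\le(1-(2-\theta_k)m\eta_k)e_k+\frac12\eta_k^2M\sigma^2$. In particular
every $e_k$ is finite. Fix $\beta$ with $b<\beta<2mc$. Since
$\theta_k\le\eta_kM(\nu+2)\to0$, there are $k_0\ge\beta$ and $B$ such that
\[
e_{k+1}\le\Big(1-\frac\beta k\Big)e_k+\frac B{k^2}\qquad(k\ge k_0).
\]
Let $C=\max\{k_0^be_{k_0},\,B/(\beta-b)\}$. Then $e_k\le Ck^{-b}$ for all
$k\ge k_0$ by induction, because $b\le1$ and $1-bt\le(1+t)^{-b}$ for $t\ge0$
give
\[
e_{k+1}\le\frac{C}{k^b}\Big(1-\frac\beta k\Big)+\frac{C(\beta-b)}{k^{1+b}}
=\frac{C}{k^b}\Big(1-\frac bk\Big)\le\frac{C}{(k+1)^b}.\qedhere
\]
\end{proof}

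\subsection{Proofs from Section~\ref{sub:sharp}}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) For this $f$ and $\wt g$, the bounds \eqref{eq:smooth}, \eqref{eq:pl} and
the variance bound are equalities. Choosing $z=y$ makes the convexity step in
the proof of Lemma~\ref{lma:step} an equality too. Hence \eqref{eq:strong}
holds with equality, whatever the value of $\theta$. When $\theta>1$ and
$x\ne0$, its right side exceeds that of \eqref{eq:descent}.

\smallskip
(ii) Here $\kappa=1$, $\eta_k\le1/(2m)$, $\eta_k\lambda\le\frac12$ and
$\eta_k\sqrt\lambda\le1/(2\sqrt m)$, so \eqref{eq:old} holds. The update is
$x_{k+1}=(1-mc/k)x_k\mp c\sigma/k$, and therefore
\[
e_{k+1}=\Big(1-\frac{mc}k\Big)^2e_k+\frac{mc^2\sigma^2}{2k^2}
\ge\Big(1-\frac1k\Big)e_k+\frac{mc^2\sigma^2}{2k^2}.
\]
Multiplying by $k$ and telescoping yields
$ke_{k+1}\ge\frac12mc^2\sigma^2\sum_{j=1}^k1/j$.
\end{proof}

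\subsection{Proofs from Section~\ref{sub:leader}}

\begin{proof}[Proof of Theorem~\ref{thm:leader}]
Condition on the current positions $x^1,\ldots,x^p$ and the past, and write the
estimates as $f(x^i)+\varepsilon_i$. Consider the worker $x=x^1$, and let
$z=x^j$ be the selected leader. Its estimate is no larger than that of $x$, so
\[
f(z)-f(x)\le\varepsilon_1-\varepsilon_j
\le\varepsilon_1+\Big(\sum_{i=1}^p\varepsilon_i^2\Big)^{1/2}.
\]
(Bounding a maximum by the Euclidean norm is a classical device;
cf.~\cite{Aven}.) By Jensen's inequality, $\EX f(z)-f(x)\le\sqrt p\,\sigma_f$.
Applying \eqref{eq:strong} given $z$ and then taking expectations, we obtain
\[
e_{k+1}\le\big(1-(2-\theta_k)m\eta_k\big)e_k
+\tfrac12\eta_k^2M\sigma^2+\eta_k\lambda_k\sqrt p\,\sigma_f .
\]
For constant parameters, use $\theta\le1$ and iterate as in
Theorem~\ref{thm:main}(b). The limit superior is at most the sum of the last
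two terms divided by $m\eta$, which is the stated bound. If
$\eta_k=\Theta(1/k)$ and $\lambda_k=O(1/k)$, those two terms are $O(1/k^2)$,
and the induction in Theorem~\ref{thm:main}(c) applies unchanged.
\end{proof}

\end{document}
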